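\documentclass[journal,romanappendices]{IEEEtran}

\usepackage{amsmath, amsfonts, amssymb, mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\title{Distributed Optimization with Coupled Constraints Needs No More Connectivity Than Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how little connectivity suffices for convex optimization with coupled equalities and inequalities over a time-varying digraph.
For doubly stochastic weights, it is enough that the total weight crossing each cut be infinite, a condition that averaging itself requires.
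Weights may vanish, and the network may split for arbitrarily long periods.
On all such networks, one algorithm converges to the least-norm primal-dual solution of every convex problem that has a saddle point.
The agents are anonymous, know nothing about the network, and receive only weighted sums of dual information.
With a shared random seed, each agent sends one vector per round, with three more entries than there are constraints.
A deterministic version, whose messages grow arbitrarily slowly, also covers unbalanced digraphs.
Under strong convexity, we obtain a polynomial rate in the number of times the network has mixed, however long each mixing takes.
We also prove that nonlinearity is essential: on a network of four agents, every linear method with preassigned step sizes generates unbounded multipliers, and none has such a rate.
\end{abstract}

\section{Introduction}
Agents that share a limited resource, such as generators in a power grid or robots in a team, often have no control over when they can communicate.
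A theory of distributed optimization should therefore say which communication patterns allow the agents to reach an optimum.
The question arises for both standard problem classes, consensus optimization and constraint coupled optimization.

For the simpler task of averaging, the answer is known.
With balanced weights and enough self-weight, the agents agree in the limit as long as every cut of the network carries an infinite total weight \cite{moreau,touri,hendrickx}.
This is called \emph{infinite flow}.
It does not restrict the time between contacts.

Consensus optimization is normally studied under much stronger conditions.
Following \cite{tsitsiklis}, one assumes that the network mixes within a fixed number of rounds \cite{nedic09,nedic15,diging,kovalev}.
We know of two deterministic results that remove this assumption for heterogeneous objectives.
The gossip method of \cite{lu} treats strictly convex functions of one variable.
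The Fenchel dual gradient method of \cite{wu} treats undirected graphs when every local function is strongly convex.

Constraint coupled optimization over time-varying graphs also relies on uniform mixing \cite{falsone,aybat} or on a stochastic model of the links \cite{camisa}.
The result of \cite{wu} could be applied to the dual problem only if every local dual function were strongly concave.
This fails even for quadratic costs when an agent has fewer variables than there are coupled equalities.
Kim and Ahn \cite{kim} recently combined right-hand side allocation with augmented Lagrangian steps, exchanging only multipliers.
They state a convergence theorem with network-independent step sizes and no lower bound on the weights.
That statement does not hold as written (Remark~\ref{rem:kim}), but it raises the question studied here: can one algorithm, which knows nothing about the network, work on every network that can average?

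The difficulty is that an isolated group of anonymous agents may be the whole network, as far as it can tell.
It must then solve its own problem exactly, and in doing so it can undo the progress made during earlier contacts.
Agents that relay one another's data can avoid this by flooding, which under bounded disconnection is possible even without identifiers \cite{diluna}.
In this article, as in \cite{kim}, an agent receives only a weighted sum of its neighbors' messages.
Our contributions are as follows.
\begin{itemize}
\item First, we give an algorithm that converges under infinite flow alone (Theorems~\ref{thm:main} and~\ref{thm:fixed}).
It needs no strong convexity, smoothness, compactness, or uniqueness of solutions, and it includes general convex consensus optimization.
To our knowledge, no such result was known for either problem class.
The main new tool is a local test which, after finitely many errors, tells an anonymous agent when an average can be trusted.
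\item Second, for strongly convex problems we bound the squared primal error by $O(m^{-2/3})$, where $m$ counts the completed mixing intervals (Theorem~\ref{thm:rate}).
The constant is independent of the network.
\item Third, we show that the usual linear methods cannot have either guarantee, whatever their step sizes, memory, or message length (Theorem~\ref{thm:linear}).
\end{itemize}

Section~\ref{sec:problem} states the assumptions and builds the algorithm, and Section~\ref{sec:convergence} proves convergence.
Section~\ref{sec:example} gives the example that defeats linear methods.
Section~\ref{sec:conclusion} concludes, and the remaining proofs are in the appendices.

\emph{Notation}:
The Euclidean and spectral norms are written $\norm{\cdot}$, and bold symbols denote stacked local vectors.
The normal cone of a convex set $X$ at $x$ is $\mathcal{N}_X(x)$.
The indices $i,l$ range over the agents $\mathcal{V}=\{1,\dots,N\}$.
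The symbols $c,C$ denote positive constants that may change from line to line.

\section{Problem, Algorithm, and Assumptions}\label{sec:problem}
The agents wish to solve
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{\bx} && \sum_i f_i(x_i)\\
&\text{subject to} && \sum_i A_ix_i=\sum_i b_i,\quad \sum_i g_i(x_i)\le 0,
\end{aligned}
\end{equation}
where $x_i\in\R^{d_i}$, $A_i\in\R^{p\times d_i}$, and $g_i:\R^{d_i}\to\R^q$.
Only agent $i$ knows $f_i,A_i,b_i,g_i$.
Put $G_i(x)=(A_ix-b_i,\,g_i(x))$ and $\K=\R^p\times\R^q_+$.
The local dual function is
\[
\varphi_i(\zeta)=\inf_x\; f_i(x)+\ip{\zeta,G_i(x)},\qquad \zeta\in\K .
\]

\begin{assumption}[Convexity]\label{asm:convex}
Each $f_i:\R^{d_i}\to(-\infty,\infty]$ is proper, closed, and convex, and each component of $g_i$ is convex.
The Lagrangian of \eqref{eq:problem} has a saddle point.
\end{assumption}

We write $\bx^*$ and $\zeta^*$ for the primal and dual solutions of least norm, and $f^*=\sum_i\varphi_i(\zeta^*)$ for the optimal value.
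The consensus problem $\min_\zeta\sum_i\psi_i(\zeta)$ is the dual of \eqref{eq:problem} when $f_i$ is the conjugate of $\psi_i$, $A_i=-I$, $b_i=0$, and $q=0$.

In round $k\ge0$, each agent $l$ sends a vector $a_l$, and agent $i$ receives $\sum_l W^k_{il}a_l$, where $W^k$ is nonnegative.
All agents run the same program and know $k$.
We use two network assumptions.

\begin{assumption}[Infinite Flow]\label{asm:flow}
Each $W^k$ is doubly stochastic, and every nonempty proper subset $S$ of $\mathcal{V}$ satisfies
$\sum_k\sum_{i\in S,\,l\notin S}W^k_{il}=\infty$.
\end{assumption}

\begin{assumption}[Push-Sum Averaging]\label{asm:push}
Each $W^k$ is column stochastic with positive diagonal.
With $w^k=W^{k-1}\cdots W^0 1_N$, for all $i,l,s$,
\[
\lim_{k\to\infty}\frac{[W^{k-1}\cdots W^s]_{il}}{w_i^k}=\frac1N,
\qquad \limsup_{k\to\infty}w_i^k>0 .
\]
\end{assumption}

Assumption~\ref{asm:push} says that push-sum \cite{kempe} averages values introduced at any time, and that no agent's weight tends to zero.
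Under Assumption~\ref{asm:flow}, the agents replace $W^k$ by $(I+W^k)/2$.
These matrices satisfy Assumption~\ref{asm:push} with $w^k=1_N$, by Lemma~\ref{lem:length} in Appendix~\ref{app:prelim}.

\begin{remark}
Assumption~\ref{asm:flow} is minimal in the following sense.
If a cut has finite flow, averaging started late enough fails for the indicator vector of that cut.
If also the nonzero weights are bounded below, the cut is eventually never crossed, and no algorithm started after that time can solve all instances of \eqref{eq:problem}.
\end{remark}

To \emph{average} a local quantity $a_i$ in round $k$ means to set
\begin{equation}\label{eq:average}
a_i\gets\frac{1}{w_i^{k+1}}\sum_l W^k_{il}w^k_l a_l .
\end{equation}
This is a convex combination.
It preserves $\sum_i w_ia_i$ and, by Jensen's inequality, does not increase $\sum_i w_i\norm{a_i}^2$.
Also, $\sum_i w_i=N$ at all times.

\subsection{Problem Reformulation}
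Fix $\eps\in(0,1]$ and $M\ge1$, and let $\K_M=[-M,M]^p\times[0,M]^q$.
Let $\varphi_i^\eps$ be the dual function obtained when $f_i$ is replaced by $f_i^\eps=f_i+\frac\eps2\norm{\cdot}^2$.
It is finite on $\K$.
The relaxed cost of giving agent $i$ the right-hand side allocation $\xi_i\in\R^{p+q}$ is
\begin{equation}\label{eq:h}
h_i(\xi_i)=\max_{\zeta\in\K_M}\;\varphi_i^\eps(\zeta)-\ip{\zeta,\xi_i}.
\end{equation}
We do not require the allocations to sum to zero.
Each agent also holds a multiplier $\zeta_i\in\K_M$, and the agents decrease
\begin{equation}\label{eq:potential}
\Psi=\sum_i h_i(\xi_i)+\frac\eps2\sum_i w_i\norm{\zeta_i}^2
\end{equation}
while maintaining
\begin{equation}\label{eq:invariant}
\sum_i\xi_i=\eps\sum_i w_i\zeta_i .
\end{equation}

\subsection{Algorithm Development}
The local computation is an augmented Lagrangian step, as in \cite{kim}.
Given $(\zeta_i,\xi_i)$ and $\rho>0$, the \emph{trial step} finds the unique saddle point $(\hat x_i,\hat\zeta_i)$ of
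\begin{equation}\label{eq:trial}
\min_x\max_{\zeta\in\K_M}\; f_i^\eps(x)+\ip{\zeta,G_i(x)-\xi_i}-\frac{\norm{\zeta-\zeta_i}^2}{2\rho}
\end{equation}
and sets $\hat\xi_i=\xi_i+(\hat\zeta_i-\zeta_i)/\rho$.
Then $\hat x_i$ minimizes $f_i^\eps+\ip{\hat\zeta_i,G_i}$, and
\begin{equation}\label{eq:normal}
\nu_i:=G_i(\hat x_i)-\hat\xi_i\in\mathcal{N}_{\K_M}(\hat\zeta_i).
\end{equation}
For $\zeta\in\K_M$ we have $\varphi_i^\eps(\zeta)-\ip{\zeta,\hat\xi_i}\le f_i^\eps(\hat x_i)+\ip{\zeta,\nu_i}$, with equality at $\hat\zeta_i$.
Hence \eqref{eq:normal} gives
\begin{equation}\label{eq:hhat}
h_i(\hat\xi_i)=\varphi_i^\eps(\hat\zeta_i)-\ip{\hat\zeta_i,\hat\xi_i}
=f_i^\eps(\hat x_i)+\ip{\hat\zeta_i,\nu_i}.
\end{equation}

A \emph{layer} with parameters $(\eps,M,\theta)$ starts from $\zeta_i=\xi_i=0$.
In each round, agent $i$ computes the trial step with $\rho=1/(\eps w_i)$.
It \emph{accepts} the step, setting $(\zeta_i,\xi_i)\gets(\hat\zeta_i,\hat\xi_i)$, if and only if
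\begin{equation}\label{eq:accept}
w_i\norm{\hat\zeta_i-\zeta_i}^2\ge\theta^2 .
\end{equation}
The multipliers $\zeta_i$ are then averaged.
The threshold will make the number of accepted steps finite on every network, so each layer eventually reduces to plain averaging.

To obtain an exact solution, choose any increasing sequence of rounds $s_1<s_2<\cdots$.
Layer $j$ opens in round $s_j$ with
\begin{equation}\label{eq:parameters}
\eps_j=2^{-j},\qquad M_j=j,\qquad \theta_j=\eps_j^4 .
\end{equation}
The newest layers may have run only inside isolated groups, so each agent must decide which layer to believe.
This is the purpose of the \emph{checks}.

Fix a sequence $j(n)\le n$ that takes every positive integer value infinitely often.
Check $n$ opens in round $s_n$ and examines layer $j(n)$.
Without changing that layer, agent $i$ computes its trial step with $\rho=1/\eps_{j(n)}$.
It stores the \emph{candidate} $(\hat x_i,\hat\zeta_i)$ and the \emph{record}
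\begin{equation}\label{eq:record}
F_i^n=\bigl(1,\;\zeta_i,\;\norm{\zeta_i}^2+\norm{\hat\zeta_i-\zeta_i}^2\bigr).
\end{equation}
It also sets $E_i^{n,r}=F_i^r/w_i$ for all $r\le n$, and these vectors are averaged in every round from then on.
At time $k\ge s_n$,
\begin{equation}\label{eq:row}
E_i^{n,r}=\sum_l\pi^n_{il}F_l^r,\qquad
\pi^n_{il}=\frac{[W^{k-1}\cdots W^{s_n}]_{il}}{w_i^k}.
\end{equation}
Thus check $n$ averages the new record and also averages all the old records afresh.

Split $E_i^{n,n}=(e_0,e_1,e_2)$ as in \eqref{eq:record}.
Agent $i$ can compute
\begin{equation*}
D_i^n=\bigl(E_i^{n,r}-E_i^{r,r}\bigr)_{r<n},\qquad
V_i^n=e_2-\norm{e_1}^2/e_0 .
\end{equation*}
Expanding the square shows that
\begin{equation}\label{eq:variance}
\begin{aligned}
V_i^n&=\min_a\sum_l\pi_{il}^n\,Q_l^n(a),\\
Q_l^n(a)&:=\norm{\zeta_l-a}^2+\norm{\hat\zeta_l-\zeta_l}^2,
\end{aligned}
\end{equation}
where $\zeta_l,\hat\zeta_l$ are the recorded values.
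The minimizer $a=e_1/e_0$ lies in $\K_{M_{j(n)}}$.
Check $n$ \emph{passes} at agent $i$ when
\begin{equation}\label{eq:pass}
\norm{D_i^n}\le 1/n\quad\text{and}\quad V_i^n\le\eps_{j(n)}^6 .
\end{equation}
The second test says that the agents heard from agree.
The first says that the agents heard from reproduce the averages computed earlier.
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{Layered Allocation (agent $i$, round $k$)}\label{alg}
\begin{algorithmic}
\If{$k=s_n$ for some $n$}
  \State Open layer $n$, and then open check $n$.
\EndIf
\ForAll{open layers}
  \State Compute the trial step \eqref{eq:trial} with $\rho=1/(\eps w_i)$.
  \State Accept it if \eqref{eq:accept} holds.
\EndFor
\State Average every $\zeta_i$ and $E_i^{n,r}$ by \eqref{eq:average}, and update $w_i$.
\State Among the passing checks, pick one with the largest $j(n)$.
\State Output its candidate as $(x_i^k,\lambda_i^k)$, or zero if none passes.
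\end{algorithmic}
\end{algorithm}

\begin{remark}
A layer combines known ingredients.
Descent of a weighted potential such as \eqref{eq:potential} underlies the Dykstra-type methods of \cite{pang}; see also \cite{wu}.
The box $\K_M$ corresponds to a relaxation of the kind used in \cite{notarnicola}.
A minimum increment that forces finite termination is the device of auction and $\epsilon$-relaxation methods \cite{bertsekas}.
The selection of the least-norm solution is Tikhonov regularization \cite{bauschke}.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
We begin with three lemmas.
The first holds for arbitrary column stochastic matrices with positive diagonals.

\begin{lemma}[Finitely many accepted steps]\label{lem:layer}
Let Assumption~\ref{asm:convex} hold, and consider a layer with $M\ge\norm{\zeta^*}_\infty+1$.
Then \eqref{eq:invariant} always holds, $\Psi$ never increases, and an accepted step lowers $\Psi$ by at least $\frac{\eps}{2}w_i\norm{\hat\zeta_i-\zeta_i}^2$.
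Moreover, for a constant $C$ depending only on the problem,
\[
\Psi\le f^*+CM,\qquad \norm{\xi_i}\le C(M+1/\eps),
\]
and at most $CM/(\eps\theta^2)$ steps are ever accepted.
\end{lemma}
\begin{IEEEproof}
An accepted step changes both sides of \eqref{eq:invariant} by $\eps w_i(\hat\zeta_i-\zeta_i)$.
Averaging preserves \eqref{eq:invariant} and does not increase $\Psi$.
By \eqref{eq:h} and \eqref{eq:hhat},
\[
h_i(\xi_i)\ge h_i(\hat\xi_i)+\eps w_i\ip{\hat\zeta_i,\hat\zeta_i-\zeta_i}.
\]
Adding $\frac\eps2w_i\norm{\zeta_i}^2$ to both sides gives the stated decrease.
The initial value is at most $f^*+CM$, since $h_i(0)\le f_i^\eps(x_i^*)+M\norm{G_i(x_i^*)}_1$.

Put $\beta_i=h_i(\xi_i)+\ip{\zeta^*,\xi_i}-\varphi_i(\zeta^*)$.
It is nonnegative because $\zeta^*\in\K_M$ and $\varphi_i^\eps\ge\varphi_i$.
By \eqref{eq:invariant},
\begin{equation}\label{eq:identity}
\Psi-f^*+\frac{\eps N}{2}\norm{\zeta^*}^2
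=\sum_i\Bigl(\beta_i+\frac{\eps w_i}2\norm{\zeta_i-\zeta^*}^2\Bigr).
\end{equation}
So $\Psi$ can fall by at most $CM$ in total.
This bounds the number of accepted steps and gives $\beta_i\le CM$.

Finally, let $e\in\K$ be a signed coordinate vector.
The convex function $\ip{e,G_i}$ has an affine minorant, so $\ip{e,G_i(x)}+\frac\eps2\norm{x}^2\ge-C/\eps$.
Thus $\varphi_i^\eps(\zeta^*+e)\ge\varphi_i(\zeta^*)-C/\eps$.
Taking $\zeta=\zeta^*+e$ in \eqref{eq:h} yields $-\ip{e,\xi_i}\le\beta_i+C/\eps$.
This bounds every coordinate of every $\xi_i$ from below, and \eqref{eq:invariant} then bounds each from above.
\end{IEEEproof}

\begin{lemma}[Agreement implies optimality]\label{lem:optimal}
Let Assumption~\ref{asm:convex} hold.
Consider a sequence of checks $n$ with $j(n)\to\infty$, and points $a\in\K_{M_{j(n)}}$ with $\sum_lQ_l^n(a)\le2N\eps_{j(n)}^6$.
Then their candidates satisfy $\hat\bx\to\bx^*$ and $\hat\zeta_i\to\zeta^*$ for all $i$.
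\end{lemma}
\begin{IEEEproof}
Write $\eps=\eps_{j(n)}$ and $M=j(n)\le1/\eps$.
We may assume $M\ge\norm{\zeta^*}_\infty+1$.
All $\zeta_i$ and $\hat\zeta_i$ are within $O(\eps^3)$ of $a$.
Since $\hat\xi_i=\xi_i+\eps(\hat\zeta_i-\zeta_i)$, Lemma~\ref{lem:layer} gives
\begin{equation}\label{eq:xihat}
\hat\xi_i=O(1/\eps),\qquad \sum_i\hat\xi_i=\eps Na+O(\eps^4).
\end{equation}
The vector $-\eps\hat x_i$ is a subgradient of $f_i+\ip{\hat\zeta_i,G_i}$ at $\hat x_i$, and $x_i^*$ minimizes $f_i+\ip{\zeta^*,G_i}$.
Adding the two resulting inequalities,
\[
\eps\ip{\hat x_i,\hat x_i-x_i^*}\le\ip{\hat\zeta_i-\zeta^*,G_i(x_i^*)-G_i(\hat x_i)}.
\]
Let $\bar G=\frac1N\sum_lG_l(x_l^*)$ and $\xi_i^*=G_i(x_i^*)-\bar G$.
Then $\sum_i\xi_i^*=0$ and $\bar G\in\mathcal{N}_\K(\zeta^*)$.
Together with \eqref{eq:normal}, this bounds the right side by $\ip{\hat\zeta_i-\zeta^*,\xi_i^*-\hat\xi_i}$.
Replace $\hat\zeta_i$ by $a$, at a cost of $O(\eps^2)$, and sum over $i$.
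Using \eqref{eq:xihat} and dividing by $\eps$, we obtain
\begin{equation}\label{eq:tikhonov}
\ip{\hat\bx,\hat\bx-\bx^*}+N\ip{a,a-\zeta^*}\le C\eps .
\end{equation}
In particular, $(\hat\bx,a)$ is bounded.

Let $(\bx,\zeta)$ be a cluster point.
By lower semicontinuity, $x_i$ minimizes $f_i+\ip{\zeta,G_i}$.
The bounds $\pm M$ are eventually inactive, so $\nu_i\in\mathcal{N}_\K(\hat\zeta_i)$.
This cone is contained in $\mathcal{N}_\K(\zeta)$ once $\hat\zeta_i$ is close to $\zeta$, because positive coordinates of $\zeta$ are then positive in $\hat\zeta_i$.
Summing \eqref{eq:normal} and using $\sum_i\hat\xi_i\to0$ gives $\sum_iG_i(x_i)\in\mathcal{N}_\K(\zeta)$.
Hence $(\bx,\zeta)$ is a saddle point.

The least-norm property gives $\ip{\bx^*,\bx-\bx^*}\ge0$ and $\ip{\zeta^*,\zeta-\zeta^*}\ge0$.
Subtracting these from the limit of \eqref{eq:tikhonov} yields $\norm{\bx-\bx^*}^2+N\norm{\zeta-\zeta^*}^2\le0$.
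\end{IEEEproof}

The hypothesis of Lemma~\ref{lem:optimal} concerns all agents.
The next lemma shows that a single agent can eventually verify it.
The reason is that infinitely many records contain only finitely many linearly independent ways of telling the agents apart.

\begin{lemma}[Late checks are reliable]\label{lem:check}
Let Assumptions~\ref{asm:convex} and~\ref{asm:push} hold.
There is $n_0$ with the following property.
If $n\ge n_0$ and $\norm{D_i^n}\le1/n$ at some agent $i$ and time $k\ge s_n$, then $\sum_lQ_l^n(a)\le2NV_i^n$ for some $a\in\K_{M_{j(n)}}$.
\end{lemma}
\begin{IEEEproof}
Each coordinate of a record, listed over the agents, is a vector in $\R^N$.
Let $\mathcal{U}\subseteq\R^N$ be the span of these vectors over all records of the infinite run.
Choose a basis of $\mathcal{U}$ among them.
It comes from the records with $r\le r_0$, for some finite $r_0$.

For each $r\le r_0$, \eqref{eq:row} gives $E_i^{r,r}\to\frac1N\sum_lF_l^r$ as $k\to\infty$.
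Suppose that $n>r_0$, $k\ge s_n$, and $\norm{D_i^n}\le1/n$.
Then the linear functional
\[
T(u)=\sum_l\Bigl(\pi^n_{il}-\frac1N\Bigr)u_l
\]
has absolute value at most $1/n+\eta_n$ on each basis vector, where $\eta_n\to0$ does not depend on $i$ or $k$.
The basis is fixed.
Therefore, for all large $n$,
\[
|T(u)|\le\norm{u}_1/(2N)\quad\text{for every }u\in\mathcal{U}.
\]
Take the minimizer $a$ in \eqref{eq:variance} and $u_l=Q_l^n(a)$.
This vector is nonnegative.
It is a linear combination of the coordinates of \eqref{eq:record}, so it lies in $\mathcal{U}$.
Hence $V_i^n=\norm{u}_1/N+T(u)\ge\norm{u}_1/(2N)$.
\end{IEEEproof}

These lemmas yield the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:convex} and~\ref{asm:push} hold.
Then, for any choice of the rounds $s_n$, the outputs of Algorithm~\ref{alg} satisfy
\[
x_i^k\to x_i^*,\qquad \lambda_i^k\to\zeta^*\qquad\text{for every }i\in\mathcal{V}.
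\]
\end{theorem}
\begin{IEEEproof}
We first show that every sufficiently fine layer has a check that passes forever.
Fix a large $j$.
By Lemma~\ref{lem:layer}, layer $j$ eventually accepts no steps.
From then on, each $\xi_i$ is constant, and Assumption~\ref{asm:push} implies that the $\zeta_i$ converge to a common limit $\bar\zeta$.

For this constant $\xi_i$, the map $\zeta_i\mapsto\hat\zeta_i$ is the proximal map, with parameter $\rho$, of the convex function $\ip{\cdot,\xi_i}-\varphi_i^{\eps_j}$ restricted to $\K_{M_j}$.
Let $\delta_i(\zeta_i,w)$ denote $\norm{\hat\zeta_i-\zeta_i}$ for $\rho=1/(\eps_jw)$.
It is continuous in $\zeta_i$.
By \eqref{eq:prox} in Appendix~\ref{app:prelim}, a rejected step satisfies
\[
\delta_i(\zeta_i,1)\le\max\{1,w_i\}\,\delta_i(\zeta_i,w_i)\le\theta_j\max\{w_i^{-1/2},w_i^{1/2}\}.
\]
We have $w_i\le N$, and $w_i$ is bounded away from zero along a subsequence of rounds.
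Hence $\delta_i(\bar\zeta,1)\le C\theta_j$, with $C$ independent of $j$.

It follows that $Q_l^n(\bar\zeta)\le C\eps_j^8<\eps_j^6$ for all $l$ and all large $n$ with $j(n)=j$.
Fix one such $n$.
As $k\to\infty$, \eqref{eq:row} and \eqref{eq:variance} give $D_i^n\to0$ and $\limsup_k V_i^n<\eps_j^6$.
So check $n$ eventually passes at every agent in every round.

Consequently, the check $n$ selected by agent $i$ in round $k$ satisfies $n\ge j(n)\to\infty$ as $k\to\infty$.
By \eqref{eq:pass} and Lemma~\ref{lem:check}, the selected checks eventually meet the hypothesis of Lemma~\ref{lem:optimal}.
That lemma completes the proof.
\end{IEEEproof}

Between rounds $s_n$ and $s_{n+1}$, the messages and the memory have size $O(n^2)$ for a fixed problem.
This growth can be made arbitrarily slow by spacing out the rounds $s_n$.
A shared random seed, which does not distinguish the agents, removes the growth of the messages altogether.
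We make two changes.
\begin{enumerate}
\item Regard each layer and each check as a \emph{channel}.
In each round, draw one channel independently from a fixed distribution that gives every channel positive probability.
If it is open, average it with $(I+W^k)/2$.
No other channel is averaged in that round.
\item For check $n$, draw an independent matrix $\Xi_n$ with two rows and independent standard Gaussian entries.
Keep and average only $E_i^{n,n}$ and the two numbers $\Xi_n(E_i^{n,r})_{r<n}$.
Replace the first test in \eqref{eq:pass} by $\norm{\Xi_nD_i^n}\le2^{-n}$.
\end{enumerate}
Here $w_i=1$, so the constant coordinate of a record need not be sent.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{asm:convex} and~\ref{asm:flow} hold, with the problem and the network fixed independently of the seed.
The modified algorithm sends at most $p+q+3$ numbers per agent per round, and almost surely $x_i^k\to x_i^*$ and $\lambda_i^k\to\zeta^*$ for every $i$.
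\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

No rate in terms of $k$ is possible under these assumptions, since the network may be idle for arbitrarily long.
We therefore measure time by mixing.
For doubly stochastic weights, call an interval of rounds $[s,t)$ an \emph{epoch} if
\[
\norm{W^{t-1}\cdots W^s-1_N1_N^T/N}\le1/2 .
\]
Let $m(k)$ be the largest number of disjoint epochs in $[0,k)$.
The agents do not know $m(k)$.

For strongly convex problems with known bounds, as a replacement for the checks, we use Lepski's rule \cite{lepski}.
Open layer $j$ in round $2^j$, with $\eps_j=2^{-j}$, $\theta_j=\sqrt{\eps_j}$, and a fixed $M$.
Let $\hat x_{i,j}$ be the current trial point of layer $j$.
Agent $i$ outputs $x_i^k=\hat x_{i,J}$ for the largest open $J$ such that
\begin{equation}\label{eq:lepski}
\norm{\hat x_{i,J}-\hat x_{i,j}}\le2\Lambda\sqrt{\eps_j}\quad\text{for all }j\le J .
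\end{equation}
This version is deterministic and sends at most $\log_2k$ multipliers in round $k\ge1$.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{asm:convex} hold, with each $f_i$ being $\mu$-strongly convex and each $G_i$ being $L_G$-Lipschitz.
Let $R$ be an upper bound on $N$, $p+q$, $1/\mu$, $L_G$, $\norm{\bx^*}$, $\norm{\zeta^*}$, and all $\norm{G_i(x_i^*)}$.
There are $M,\Lambda,C$, depending only on $R$, such that for every sequence of doubly stochastic matrices,
\[
\norm{\bx^k-\bx^*}^2\le C\,m(k)^{-2/3}\quad\text{whenever }m(k)\ge C .
\]
If every $B$ consecutive rounds form an epoch, the same algorithm satisfies $\norm{\bx^k-\bx^*}^2\le CB^2(\log k)/k$ for $k\ge CB^2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\section{An Example That Defeats Linear Methods}\label{sec:example}
We now show that a better choice of step sizes in an existing method cannot replace the tests used above.
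Let $q=0$, and let the costs be strongly convex.

In a \emph{linear method}, each agent keeps a list of vectors, initially the same at all agents.
In each round, all agents execute the same finite sequence of instructions.
An instruction appends one of the following to the list:
\begin{itemize}
\item a linear combination of entries;
\item the $W^k$-weighted average of an entry;
\item the gradient $\nabla\varphi_i$ at an entry;
\item the proximal point of $-\rho\varphi_i$ at an entry, for some $\rho>0$.
\end{itemize}
Each of the last two instructions minimizes the local Lagrangian at a multiplier, which we call a \emph{query}.
For a proximal instruction, the query is the proximal point.
The multiplier estimate is an entry of the list, and the primal estimate is a linear combination of the local minimizers.

The instructions and their coefficients may depend arbitrarily on $k$, but are fixed in advance.
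We call the method \emph{consistent} if its estimates converge to the solution whenever all agents have identical data and the multiplier exists and is unique.
The network plays no role in that case.

This class contains the methods of \cite{kim,falsone}, and the methods of \cite{nedic09,diging} applied to the dual.
It also contains their variants with preassigned momentum or multiple consensus steps.
In these methods, bounded multiplier iterates give bounded queries, provided that any momentum coefficients are bounded.

Consider four agents with $b_i=1$ and the problem
\begin{equation}\label{eq:example}
\begin{aligned}
&\min_{\bx\in\R^4}&&\tfrac12\norm{\bx}^2\\
&\text{subject to}&&\sqrt\alpha\,(x_1+x_2)+\sqrt\gamma\,(x_3+x_4)=4 .
\end{aligned}
\end{equation}
For $\alpha\in[0,1]$ and $\gamma\in[\frac12,1]$, its unique multiplier is $-2/(\alpha+\gamma)$.
All these instances satisfy the hypotheses of Theorem~\ref{thm:rate} with a common $R$.
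The case $\alpha=0$ is economic dispatch with two fixed loads and two generators.

Let the matrix $U$ average the pairs $\{1,2\}$ and $\{3,4\}$, and let $U'$ average $\{1,3\}$ and $\{2,4\}$, with all nonzero weights equal to $1/2$.
Call a sequence of these matrices \emph{fair} if it contains each infinitely often.
Fair sequences satisfy Assumption~\ref{asm:flow}.
In fact $UU'=U'U=1_41_4^T/4$, so they compute exact averages in finite time.

\begin{theorem}\label{thm:linear}
Every consistent linear method has both of the following properties on \eqref{eq:example}.
\begin{enumerate}
\item[(a)] For $\alpha=0$ and all but countably many $\gamma\in[\frac12,1]$, there is a fair sequence on which the queries of agent $1$ are unbounded.
\item[(b)] For every $m$ and $C$, there are $\alpha\in(0,1]$, $\gamma\in[\frac12,1]$, a fair sequence, and a round $k$ with $m(k)\ge m$ and $|x_1^k-x_1^*|>C$.
\end{enumerate}
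\end{theorem}
\begin{IEEEproof}
Agents $1$ and $2$ always have identical lists, as do agents $3$ and $4$.
So $U$ acts as the identity.
Fix a finite word in $U,U'$, and follow it by $U$ forever.

At agent $3$, a gradient instruction maps $\zeta$ to $-\gamma\zeta-1$, and a proximal instruction maps $\zeta$ to $(\zeta-\rho)/(1+\rho\gamma)$.
Agent $1$ applies the same maps with $\alpha$ in place of $\gamma$.
Let $d$ be the number of such instructions during the word, and let $H(\gamma)$ be the product of the factors $1+\rho\gamma$ over its proximal instructions.
By induction, at the end of the word every entry, as a function of $\gamma\in[0,1]$, belongs to
\[
\mathcal{F}=\{P/H: P\text{ is a polynomial of degree at most }d\}.
\]
Afterwards, agent $1$ performs only affine operations that do not involve $\gamma$.
Since $\mathcal{F}$ contains the constants, all its later entries also belong to $\mathcal{F}$.
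This space does not depend on $\alpha$ or on the round.

(a) We claim that the queries are unbounded when $\alpha=\gamma=0$.
Suppose that they stay in $[-t_0,t_0]$.
For $t\ge t_0$, give all agents the data $f_i(x)=x^2/2+t|x|$ and $A_i=b_i=1$.
Then $\nabla\varphi_i=-1$ on $[-t,t]$, so the lists coincide with those for $\alpha=\gamma=0$.
They are thus the same for all $t\ge t_0$, whereas the optimal multiplier is $-(t+1)$.
This contradicts consistency.

Now let $\alpha=0$.
If the queries of agent $1$ were bounded for $d+1$ distinct values of $\gamma$, Lagrange interpolation in $\mathcal{F}$ would bound them at $\gamma=0$.
So each word has at most $d$ exceptional values of $\gamma$.
There are countably many words.
Choose $\gamma$ that is exceptional for none of them.

Build the sequence in stages.
In stage $n$, apply $U$ until a new query of agent $1$ exceeds $n$ in absolute value, and then apply $U'$ once.
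Every stage ends, and the resulting sequence is fair.

(b) Take the word $(UU')^m$, which contains $m$ disjoint epochs.
The local minimizer of agent $1$ at a query $\zeta$ is $-\sqrt\alpha\,\zeta$.
Hence its primal estimate $x_1^k(\alpha,\gamma)$ belongs to $\mathcal{F}$ as a function of $\gamma$.
All norms on $\mathcal{F}$ are equivalent, so there is $C_m$, independent of $\alpha$ and $k$, with
\[
|x_1^k(\alpha,\alpha)|\le C_m\max_{\gamma\in[1/2,1]}|x_1^k(\alpha,\gamma)| .
\]
When $\gamma=\alpha$, all agents have identical data, so consistency gives $x_1^k(\alpha,\alpha)\to1/\sqrt\alpha$.
On the other hand, $|x_1^*|\le4$ for $\gamma\ge\frac12$.
Choose $\alpha$ small and then $k$ large, and continue the sequence fairly after round $k$.
\end{IEEEproof}

\begin{remark}\label{rem:kim}
The algorithm of \cite{kim} can diverge even on a fixed graph that meets the assumptions stated there.
Take two agents with $f_i=x^2/2$, $A_i=1$, $b_i=0$, and weights $0.1$ on the diagonal and $0.9$ off it.
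With the step sizes $\rho$ and $1/\rho$ prescribed there, the difference $u^k$ of the two multipliers obeys
\[
(1+\rho)u^{k+1}=(\rho-1.6)u^k+0.8\,u^{k-1},\qquad k\ge2 .
\]
For every permitted $\rho\in(0,\frac12)$, one characteristic root is positive and the other is below $-1$.
If the initial multipliers differ, then $u^2/u^1=-2.6/(1+\rho)<0$, so the unstable mode is present.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Anonymous agents that receive only weighted sums can solve every convex problem with coupled constraints and a saddle point under the connectivity that averaging requires.
Bounded communication intervals and lower bounds on the weights are therefore not needed for solvability, although linear methods cannot work under infinite flow alone.

The results have three limitations.
The agents share a round counter, and their memory is unbounded, although in Theorems~\ref{thm:main} and~\ref{thm:fixed} it may grow arbitrarily slowly.
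Those two theorems give no rate, because the index $n_0$ in Lemma~\ref{lem:check} depends on the entire run.
Finally, we do not claim that the exponent $2/3$ in Theorem~\ref{thm:rate} is optimal.

\appendices
\section{Preliminaries for Proofs}\label{app:prelim}
\subsection{Proximal Maps}
Let $\zeta-u$ and $\zeta-u'$ be the proximal points at $\zeta$ of a proper closed convex function, with parameters $\rho$ and $\rho'$.
Monotonicity of the subdifferential gives $\ip{u/\rho-u'/\rho',u-u'}\le0$.
By the Cauchy--Schwarz inequality, $(\norm{u}/\rho-\norm{u'}/\rho')(\norm{u}-\norm{u'})\le0$.
Therefore
\begin{equation}\label{eq:prox}
\norm{u}\le\max\{1,\rho/\rho'\}\norm{u'} .
\end{equation}

\subsection{Averaging Trajectories}
Finite length of averaging trajectories is a known phenomenon \cite{chazelle,hendrickx}.
We prove the version needed here.

\begin{lemma}\label{lem:length}
Let $a^{k+1}=P^ka^k$ in $\R^N$, where each $P^k$ is doubly stochastic with diagonal entries at least $1/2$.
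Put $\Theta(a)=\sum_{i,l}|a_i-a_l|$.
Then $\sum_k\norm{a^{k+1}-a^k}_1\le2\Theta(a^0)$.
If the $P^k$ have infinite flow, every $a_i^k$ converges to the mean of $a^0$.
\end{lemma}
\begin{IEEEproof}
Write $a^+=Pa$ and fix $i$.
By convexity,
\begin{align*}
\sum_{r\ne i}|a_r^+-a_i^+|&\le\sum_{r\ne i}\sum_lP_{rl}|a_l-a_i^+|\\
&=\sum_l(1-P_{il})|a_l-a_i^+| .
\end{align*}
Convexity also gives $\sum_{i,l}|a_l-a_i^+|\le\Theta(a)$.
Summing over $i$ and then over the rounds, we obtain
\begin{equation}\label{eq:length}
\sum_k\sum_{i,l}P^k_{il}|a_l^k-a_i^{k+1}|\le\Theta(a^0).
\end{equation}
The terms with $l=i$ give the first claim, so $a^k$ converges.
If the limits were not all equal, \eqref{eq:length} would give finite flow between the agents with the largest limit and the rest.
The mean is preserved throughout.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Each channel is averaged with $(I+W^k)/2$ when it is drawn and with $I$ otherwise.
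Its flow across a cut is a sum of independent, uniformly bounded, nonnegative variables whose means have infinite sum.
So, almost surely, every channel has infinite flow.
Condition on such a sequence of draws.

By Lemma~\ref{lem:length}, each channel satisfies Assumption~\ref{asm:push}.
Define $E_i^{n,r}$ by \eqref{eq:row} with the matrices of check $n$.
Lemmas~\ref{lem:layer}--\ref{lem:check} and the proof of Theorem~\ref{thm:main} never require different channels to use the same matrices.
For fixed $n$ we still have $D_i^n\to0$, so the new test eventually holds.
It remains to show that, almost surely, for all large $n$, all $i$, and all $k\ge s_n$,
\begin{equation}\label{eq:sketch}
\norm{\Xi_nD_i^n}\le2^{-n}\quad\Longrightarrow\quad\norm{D_i^n}\le1/n .
\end{equation}

The layers and records do not depend on the Gaussian matrices, so neither does the path $k\mapsto D_i^n$.
It has $O(n)$ coordinates, each a difference of two averaging trajectories.
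The entries of the records $F^r$ with $r\le n$ are $O(n^2)$, since $M_{j(r)}\le n$.
By Lemma~\ref{lem:length}, the path has total length at most $Cn^3$.
Hence there is a set of at most $Cn^42^n$ points such that every point of the path is within $2^{-n}/n$ of one of them.

Suppose that $\norm{\Xi_n}\le n$ and that \eqref{eq:sketch} fails in some round.
Then one of these points $D$ satisfies $\norm{D}\ge1/(2n)$ and $\norm{\Xi_nD}\le2^{1-n}$.
For fixed $D$, the vector $\Xi_nD$ is Gaussian in $\R^2$ with covariance $\norm{D}^2I$.
So this event has probability at most $8n^24^{-n}$.
A union bound over the points and the agents gives $Cn^62^{-n}$, which is summable.

The probabilities of $\norm{\Xi_n}>n$ are also summable, since $\Xi_n$ has $O(n)$ standard Gaussian entries.
The Borel--Cantelli lemma proves \eqref{eq:sketch}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
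Take $M=R+1$.
All constants below depend only on $R$.
Fix a layer, with $\theta^2=\eps$ and $w_i=1$, and consider its state just before the averaging step of a round.
Let $\sigma$ and $\hat\sigma$ be the distances of $\boldsymbol\zeta$ and $\hat{\boldsymbol\zeta}$ from the consensus space.

Let $\hat\Psi$ be the value that $\Psi$ would have if all trial steps of the round had been accepted.
That state also satisfies \eqref{eq:invariant}.
At this moment $\norm{\hat\zeta_i-\zeta_i}<\theta$ and $\norm{\hat\xi_i-\xi_i}<\eps\theta$ for every $i$.
Since $h_i$ is Lipschitz and $\K_M$ is bounded,
\begin{equation}\label{eq:compare}
\hat\Psi\le\Psi\le\hat\Psi+C\eps,\qquad \hat\sigma^2\le2\sigma^2+2N\eps .
\end{equation}

\subsection{Relating the Potential to the Errors}
By \eqref{eq:normal} and \eqref{eq:hhat}, we have $h_i(\hat\xi_i)\ge f_i(\hat x_i)+\ip{\zeta^*,\nu_i}$.
Strong convexity then gives
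\[
h_i(\hat\xi_i)+\ip{\zeta^*,\hat\xi_i}-\varphi_i(\zeta^*)\ge\tfrac\mu2\norm{\hat x_i-x_i^*}^2 .
\]
Applying \eqref{eq:identity} to $\hat\Psi$, we obtain
\begin{equation}\label{eq:lower}
\tfrac\mu2\norm{\hat\bx-\bx^*}^2\le\Psi-f^*+\tfrac{\eps N}2\norm{\zeta^*}^2 .
\end{equation}

Next we show that, for some $C_1\ge1$,
\begin{equation}\label{eq:upper}
\Psi-f^*\le C_1(\eps+\sigma^2).
\end{equation}
Suppose first that, in some coordinate, two of the $\hat\zeta_i$ lie at opposite ends of the box.
Then $\hat\sigma^2\ge1/2$, and \eqref{eq:upper} follows from \eqref{eq:compare} and $\Psi-f^*\le C$.

Otherwise, define $a\in\K_M$ coordinate by coordinate.
If some $\hat\zeta_i$ lies at an end of the box in that coordinate, take that value.
If none does, take the value of $\hat\zeta_1$.
By \eqref{eq:normal}, $\ip{a-\hat\zeta_i,\nu_i}=0$ for every $i$.
Each coordinate of $a$ is attained by an agent, so $\sum_i\norm{\hat\zeta_i-a}^2\le(N+1)\hat\sigma^2$.

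Let $L=L_G^2/\mu$.
For every $x$, strong convexity and the Lipschitz bound give
\begin{align*}
f_i^\eps(x)+\ip{a,G_i(x)}
&\ge\varphi_i^\eps(\hat\zeta_i)+\tfrac\mu2\norm{x-\hat x_i}^2\\
&\qquad+\ip{a-\hat\zeta_i,G_i(x)}\\
&\ge\varphi_i^\eps(\hat\zeta_i)+\ip{a-\hat\zeta_i,G_i(\hat x_i)}\\
&\qquad-\tfrac L2\norm{a-\hat\zeta_i}^2 .
\end{align*}
Minimize over $x$, and use \eqref{eq:hhat} and $\ip{a-\hat\zeta_i,\nu_i}=0$.
This yields
\[
h_i(\hat\xi_i)\le\varphi_i^\eps(a)-\ip{a,\hat\xi_i}+\tfrac L2\norm{a-\hat\zeta_i}^2 .
\]
Weak duality gives $\sum_i\varphi_i^\eps(a)\le f^*+\frac\eps2\norm{\bx^*}^2$.
Summing and using $\sum_i\hat\xi_i=\eps\sum_i\hat\zeta_i$, we get
\[
\hat\Psi\le f^*+\frac\eps2\norm{\bx^*}^2+\frac{L+\eps}2\sum_i\norm{\hat\zeta_i-a}^2 .
\]
With \eqref{eq:compare}, this proves \eqref{eq:upper}.

\subsection{Progress During an Epoch}
Consider an epoch that begins when the layer is already open.
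Let $\sigma$ and $\Delta=\Psi-f^*$ be measured just before its first averaging step.
Suppose that $\Delta>2C_1\eps$.
Then \eqref{eq:upper} gives $\sigma^2\ge\Delta/(2C_1)\ge\theta^2$.
Let $Z$ be the sum of $\norm{\hat\zeta_i-\zeta_i}$ over the steps accepted during the rest of the epoch.

If $Z\ge\sigma/8$, Lemma~\ref{lem:layer} shows that these steps lower $\Psi$ by at least $\eps\theta Z/2\ge\eps\theta\sigma/16$.
If the epoch has at most $B$ rounds, there are at most $NB$ such steps.
The Cauchy--Schwarz inequality then also gives a decrease of at least $\eps\sigma^2/(128NB)$.

If $Z<\sigma/8$, we use linearity and nonexpansiveness of averaging.
The distance from consensus stays below $9\sigma/8$ during the epoch and ends below $5\sigma/8$.
Its square thus falls by at least $39\sigma^2/64$.
The accepted steps account for at most $2(9\sigma/8)Z\le18\sigma^2/64$ of this change, so the averaging steps account for at least $21\sigma^2/64$.
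These steps preserve the mean multiplier and the allocations.
They therefore lower $\Psi$ by at least $\eps\sigma^2/8$.

In both cases, the epoch lowers $\Delta$ by at least $c\,\eps^{3/2}\sqrt\Delta$.
If it has at most $B$ rounds, it also lowers $\Delta$ by at least $c\,\eps\Delta/B$.
Initially $\Delta\le C$, and $\Delta$ never increases.
Hence $\Delta\le2C_1\eps$ holds permanently after $C\eps^{-3/2}$ epochs, or after $CB\eps^{-1}\log(2/\eps)$ epochs of at most $B$ rounds each.

\subsection{Selecting the Layer}
Put $\Lambda^2=(4C_1+R^3)/\mu_0$, where $\mu_0=1/R\le\mu$.
By \eqref{eq:lower}, once layer $j$ has $\Delta\le2C_1\eps_j$, its trial points satisfy
\begin{equation}\label{eq:good}
\norm{\hat x_{i,j}-x_i^*}\le\Lambda\sqrt{\eps_j}.
\end{equation}
At most $2^j$ disjoint epochs begin before layer $j$ opens.
So \eqref{eq:good} holds for all $j\le J_0$ when $m(k)\ge C2^{3J_0/2}$.
If every $B$ consecutive rounds form an epoch, it also holds for all $j\le J_0$ when $k\ge CB^2J_02^{J_0}$.

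In either case, $J_0$ satisfies \eqref{eq:lepski}, so the selected index $J$ is at least $J_0$.
Applying \eqref{eq:lepski} and \eqref{eq:good} with $j=J_0$ gives $\norm{x_i^k-x_i^*}\le3\Lambda2^{-J_0/2}$.
Taking the largest admissible $J_0$ proves both bounds.\hfill\IEEEQED

\end{document}
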